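\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fullform}{Theorem 1 (full form)}

\newcommand{\Items}{\mathcal{U}}
\newcommand{\Labels}{\mathcal{L}}
\newcommand{\payoff}{\operatorname{payoff}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Online Local Learning via Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online local learning, a learner labels two of $n$ items at a time, using $k$ labels, and tries to earn as much over $T$ rounds as the best single labeling of all the items. Christiano proved that regret $O(\sqrt{nk^3T})$ is attainable in polynomial time, even against a semidefinite relaxation of the labelings. Awasthi, Charikar, Lai and Risteski improved the bound to $O(\sqrt{nkT})$. Both proofs solve a regularized semidefinite program in every round and feed a curvature estimate into a general regret theorem.

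We give a short, elementary proof of the stronger bound that needs neither the program nor the general theorem. Our learner stores one matrix, reads its predictions off the inverse, and updates the matrix by an explicit formula. It never enforces the constraints of the relaxation. Instead it penalizes the heaviest block of its current estimate and divides its step by that block's mass, after which a $\log\det$ potential telescopes.
\end{abstract}

\section{Introduction}

A predictor that is only asked about two items at a time need not commit to a description of all of them. It might be asked:
\begin{itemize}
\item whether two vertices lie on opposite sides of an unknown cut,
\item whether a customer of unknown type will like a product of unknown type, or
\item which of two players of unknown strength will win a match.
\end{itemize}
Fitting the best global description to such data is NP-hard in general. Christiano \cite{christiano} showed that a polynomial-time learner can nevertheless predict almost as well as that description does.

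We recall his model in Section~\ref{definitions} and give a simpler proof of his theorem in Section~\ref{algorithm}. The proof consists of three lemmas of a few lines each. It uses basic linear algebra and two scalar inequalities:
\begin{equation}\label{scalar}
x - \log x \geq 1 \quad (x > 0), \qquad\qquad \log(1-x) \geq -x - x^2 \quad (|x| \leq 1/2).
\end{equation}

\subsection{Local Prediction Problems}\label{definitions}

Let $\Items$ be a set of $n$ items and $\Labels$ a set of $k$ labels. Round $t = 1, 2, \ldots$ of a \emph{2-local prediction problem} goes as follows.
\begin{enumerate}
\item Two items $i_t, j_t \in \Items$, possibly equal, are named by nature.
\item The learner answers with a probability distribution $p_t$ on $\Labels \times \Labels$.
\item A function $c_t : \Labels \times \Labels \to [-1,1]$ of nature's choice is announced.
\item The learner earns $\payoff_t(p_t) = \sum_{a,b} c_t(a,b)\, p_t(a,b)$.
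\end{enumerate}
A \emph{strategy} $S$ computes $p_t$ from what it has seen so far, and is \emph{efficient} if it does so in time polynomial in $t$, $n$ and $k$. We write $\payoff_{\leq T}(S)$ for its earnings in the first $T$ rounds. The benchmark is
\[ \OPT(T) = \max_{\ell : \Items \to \Labels} \; \sum_{t=1}^T c_t\big(\ell(i_t), \ell(j_t)\big). \]

\begin{theorem}\label{main}
Some efficient strategy $S$ guarantees, for every $T$ and all choices of nature,
\[ \payoff_{\leq T}(S) \geq \OPT(T) - O\big(\sqrt{nkT}\big). \]
\end{theorem}

The main theorem of \cite{christiano} has $k^3$ in place of $k$. The bound stated here was first proved in \cite{aclr}. Our contribution is the strategy and the proof.

\subsection{Example: online max-cut}

Suppose the learner must guess whether each presented pair of vertices is separated, and is compared with the best cut in hindsight. Take two labels, one for each side, and let $c_t(a,b)$ be $1$ or $-1$ according to whether $(a,b)$ agrees with nature's answer. Theorem~\ref{main} gives regret $O(\sqrt{nT})$, matching the lower bound of \cite{hks}. Our strategy attains it with $O(n^2)$ arithmetic operations per round.

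\subsection{Motivation}

The earlier proofs keep the learner's matrix inside a semidefinite relaxation, and this serves two purposes. The blocks of the matrix are distributions, so they can be played. The blocks also have bounded mass, so the second-order error of an update is small. The price is that the matrix is known only as the solution of an optimization problem, and one has to study how that solution moves.

We let the matrix leave the relaxation. Suppose that its heaviest block reaches mass $m > 1$. The second-order error then grows by a factor of order $m^2$, which we can cancel by dividing the step by $m$. This would ordinarily also divide the first-order progress by $m$. But a block of mass $m$ is visibly wrong, since every block of a competitor has mass $1$. Penalizing that block gains $m-1$, and this turns out to pay for the division.

\subsection{Relaxations}

Our matrices have rows and columns indexed by $\Items \times \Labels$. The \emph{block} $X_{ij}$ of a matrix $X$ is the $k \times k$ array $(a,b) \mapsto X_{(i,a)(j,b)}$. Following \cite{christiano}, let $\SDP$ be the set of symmetric positive semidefinite matrices $A$ in which every block is a probability distribution on $\Labels \times \Labels$. Each diagonal block of such a matrix has trace at most $1$, so $\tr A \leq n$. Put
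\[ \OPT_{\SDP}(T) = \max_{A \in \SDP} \; \sum_{t=1}^T \payoff_t(A_{i_t j_t}). \]
If $x$ is the indicator vector of $\{(i, \ell(i)) : i \in \Items\}$, then $xx^\top$ lies in $\SDP$ and earns what the labeling $\ell$ earns. Hence $\OPT_{\SDP}(T) \geq \OPT(T)$. As in \cite{christiano}, the theorem holds for this larger benchmark.

\begin{fullform}
Some efficient strategy $S$ guarantees, for every $T$ and all choices of nature,
\[ \payoff_{\leq T}(S) \geq \OPT_{\SDP}(T) - O\big(\sqrt{nkT}\big). \]
\end{fullform}

\subsection{Related work}

Hazan, Kale and Shalev-Shwartz \cite{hks} obtained regret $O(\sqrt{nT\log n})$ for online max-cut using the von Neumann entropy. Christiano \cite{christiano} removed the logarithm by running follow-the-regularized-leader (FTRL) over $\SDP$ with the regularizer $\log\det(I + kA)$. He derives the strong concavity of this function from that of entropy, using the maximum-entropy property of Gaussians and a lower bound on the variation distance between two Gaussians. Moridomi, Hatano and Takimoto \cite{mht} extend his analysis to other sparse losses. The choice of the log determinant, and the shift by $I/k$ below, are Christiano's.

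The closest work, and the simplest earlier proof we know, is that of Awasthi, Charikar, Lai and Risteski \cite{aclr}. They keep Christiano's algorithm and his bound on the range of the regularizer. They cite a regret theorem for FTRL in terms of the inverse Hessian, compute the Hessian, invert it, and bound the resulting quadratic form by a product of two block masses. This last estimate reappears in our Lemma~\ref{second}. We do without the regret theorem and the Hessian, and also without the convex programming on which the efficiency of their algorithm rests.

Two further ingredients have known sources. Adding a gradient to an inverse matrix is mirror descent with the LogDet divergence, which has been used for metric learning and regression \cite{itml,burg}. Our potential is that divergence up to an additive constant, and Lemma~\ref{step} is the usual one-step calculation. Replacing a constraint by a penalty in the payoff is the idea of the reduction of Cutkosky and Orabona \cite{co}. Mhammedi \cite{mhammedi} gave a version that rescales the iterate and penalizes its gauge, and our matrix $D$ is a penalty of his kind. What we add is the division of the whole step by the gauge $m$. It preserves the reduction (Lemma~\ref{first}) and bounds the second-order term wherever the iterate lies (Lemma~\ref{second}), so the iterate never has to be projected.

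\section{Our algorithm}\label{algorithm}

Replacing $c_t$ by $(1+c_t)/2$ halves the difference between the payoffs of any two distributions. We therefore assume from now on that $c_t$ takes values in $[0,1]$.

\subsection{The update rule}

The \emph{mass} $|X_{ij}|$ of a block is the sum of the absolute values of its entries. We use the norm $\norm{X} = \max_{i,j} |X_{ij}|$, for which $\norm{I/k} = 1$, and write $\ip{G}{X} = \tr(GX)$.

Given $f : \Labels \times \Labels \to [-1,1]$, let $F$ be the matrix with $f$ in block $(i,j)$ and zeros elsewhere, and set $[f]_{ij} = (F + F^\top)/2$. For symmetric $X$,
\[ \ip{[f]_{ij}}{X} = \sum_{a,b} f(a,b)\, X_{(i,a)(j,b)}. \]

\begin{algorithm}[H]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{a step size $0 < \eta \leq 1/8$}
\BlankLine
Set $M = kI$.\;
\For{$t = 1, 2, \ldots$}{
Set $X = M^{-1}$, \ $B = X - I/k$, \ and $m = \max(1, \norm{B})$.\;
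Play $p_t(a,b)$ proportional to $|B_{(i_t,a)(j_t,b)}|$ (uniform if this block is zero).\;
Observe $c_t$ and set $C = [c_t]_{i_t j_t}$.\;
If $m > 1$, pick a block $B_{uv}$ of mass $m$ and set $D = [\sign B_{uv}]_{uv}$, taking signs entrywise. Otherwise set $D = 0$.\;
Set $G = (C - D)/m$ and replace $M$ by $M - \eta G$.\;
}
\caption{Predicting from the inverse\label{alg}}
\end{algorithm}

\medskip
Fix a competitor $A \in \SDP$, and let
\[ r_t = \ip{C}{A} - \payoff_t(p_t) \]
be the regret in round $t$. The three lemmas below concern a single round that starts with $M$ symmetric and positive definite. By Lemma~\ref{step} and induction, every round does.

\subsection{Dividing by the mass}

We first check that $G$ points from $B$ towards $A$ by at least the regret.

\begin{lemma}\label{first}
$\ip{G}{A - B} \geq r_t$.
\end{lemma}
\begin{proof}
Since $c_t \geq 0$, the choice of $p_t$ gives
\[ \ip{C}{B} \leq |B_{i_t j_t}| \cdot \payoff_t(p_t) \leq m \cdot \payoff_t(p_t). \]
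If $m > 1$, then $\ip{D}{B} = m$ and $\ip{D}{A} \leq 1$. If $m = 1$, then $D = 0$. In both cases, as $\ip{C}{A} \leq 1$,
\[ \ip{D}{B - A} \geq m - 1 \geq (m-1) \ip{C}{A}. \]
Therefore $m\ip{G}{A - B} = \ip{C}{A} - \ip{C}{B} + \ip{D}{B - A} \geq m\, r_t$.
\end{proof}

Next we check that $G$ is small relative to $M$, however large $X$ has become.

\begin{lemma}\label{second}
$\tr(GXGX) \leq 16$.
\end{lemma}
\begin{proof}
Let $P$ and $Q$ have entries in $[-1,1]$ and be supported on single blocks $(i,j)$ and $(i',j')$, respectively. Then
\[ |\tr(PXQX)| \leq \sum_{a,b,a',b'} |X_{(j,b)(i',a')}| \, |X_{(j',b')(i,a)}| = |X_{ji'}| \, |X_{j'i}| \leq \norm{X}^2. \]
Each of $C$ and $D$ is an average of two such matrices, so $\tr(GXGX) \leq 4\norm{X}^2/m^2$. Finally, $\norm{X} \leq \norm{B} + 1 \leq 2m$.
\end{proof}

\subsection{The log-determinant potential}

For positive definite $M$, define
\[ \Phi(M) = \ip{A}{M} + \tr(M/k) - \log\det(M/k). \]

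\begin{lemma}\label{step}
The updated matrix $M' = M - \eta G$ satisfies $M' \succeq M/2$ and
\[ \Phi(M') \leq \Phi(M) - \eta\, r_t + 16\eta^2. \]
\end{lemma}
\begin{proof}
Write $M' = M^{1/2}(I - \eta H)M^{1/2}$, where $H = X^{1/2} G X^{1/2}$ is symmetric. The eigenvalues $\lambda$ of $H$ satisfy $\sum \lambda = \ip{G}{X}$ and, by Lemma~\ref{second}, $\sum \lambda^2 \leq 16$. Thus $|\eta\lambda| \leq 1/2$ for each of them. This gives $M' \succeq M/2$ and, by \eqref{scalar},
\[ \log\det M' - \log\det M = \sum \log(1 - \eta\lambda) \geq -\eta \ip{G}{X} - 16\eta^2. \]
Hence
\[ \Phi(M') - \Phi(M) \leq -\eta \ip{G}{A + I/k - X} + 16\eta^2 = -\eta \ip{G}{A - B} + 16\eta^2, \]
and Lemma~\ref{first} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, in its full form]
The potential starts at $\Phi(kI) = k \tr A + nk \leq 2nk$. It never falls below $nk$: we have $\ip{A}{M} \geq 0$ because both matrices are positive semidefinite, and each of the $nk$ eigenvalues $x$ of $M/k$ contributes $x - \log x \geq 1$. Summing Lemma~\ref{step} over the rounds gives, for every $A \in \SDP$,
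\begin{equation}\label{regret}
\sum_{t=1}^T r_t \leq \frac{nk}{\eta} + 16\eta T.
\end{equation}
If $T \geq 4nk$, the choice $\eta = \frac14\sqrt{nk/T}$ is allowed and gives regret at most $8\sqrt{nkT}$. If $T \leq 4nk$, any strategy has regret at most $T \leq 2\sqrt{nkT}$.

The usual doubling trick gives one strategy for all $T$. For $e = 1, 2, \ldots$, run the algorithm afresh for $4^e nk$ rounds with $\eta = 2^{-e}/4$. By \eqref{regret}, any initial part of run $e$ has regret at most $8 \cdot 2^e nk$. If round $T$ lies in run $e \geq 2$, then $T \geq 4^{e-1}nk$, and the total regret is at most $16 \cdot 2^e nk \leq 32\sqrt{nkT}$. The first run is the case $T \leq 4nk$ above.

Each round takes one matrix inversion and $O(n^2k^2)$ further arithmetic operations, so the strategy is efficient. (The appendix gives the routine count in bit operations.)
\end{proof}

\section{Conclusion}

\subsection{Further work}

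There is little room to improve the regret: under the planted clique conjecture, no efficient strategy achieves $O(\sqrt{nk^{1-\delta}T})$ for a constant $\delta > 0$ \cite{aclr}. There may be room in the running time. After $t$ rounds, $M - kI$ has at most $4t$ nonzero blocks, yet we store a dense inverse. It would be interesting to know whether sparse linear solvers can give the same regret in less time per round.

\subsection{Discussion}

In this proof the relaxation belongs to the analysis alone. Positive semidefiniteness of the competitor is used once, in the inequality $\ip{A}{M} \geq 0$, and the learner's own matrix $B$ need not be positive semidefinite, nonnegative or normalized. The theorem asks only for good predictions, so this costs nothing here. Applications that also need feasible, slowly changing matrices, such as \cite{reputation}, use properties of FTRL that we do not claim for Algorithm~\ref{alg}.

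\begin{thebibliography}{10}

\bibitem{aclr}
P.~Awasthi, M.~Charikar, K.~A. Lai, and A.~Risteski.
Label optimal regret bounds for online local learning.
In \emph{COLT}, 2015. arXiv:1503.02193.

\bibitem{christiano}
P.~Christiano.
Online local learning via semidefinite programming.
In \emph{STOC}, 2014. arXiv:1403.5287.

\bibitem{reputation}
P.~Christiano.
Provably manipulation-resistant reputation systems.
In \emph{COLT}, 2016. arXiv:1411.1127.

\bibitem{co}
A.~Cutkosky and F.~Orabona.
Black-box reductions for parameter-free online learning in Banach spaces.
In \emph{COLT}, 2018.

\bibitem{itml}
J.~V. Davis, B.~Kulis, P.~Jain, S.~Sra, and I.~S. Dhillon.
Information-theoretic metric learning.
In \emph{ICML}, 2007.

\bibitem{edmonds}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{J. Res. Nat. Bur. Standards}, 71B:241--245, 1967.

\bibitem{hks}
E.~Hazan, S.~Kale, and S.~Shalev-Shwartz.
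Near-optimal algorithms for online matrix prediction.
In \emph{COLT}, 2012. arXiv:1204.0136.

\bibitem{burg}
P.~Jain, B.~Kulis, and I.~Dhillon.
Online linear regression using Burg entropy.
Technical Report TR-07-08, University of Texas at Austin, 2007.

\bibitem{mhammedi}
Z.~Mhammedi.
Efficient projection-free online convex optimization with membership oracle.
In \emph{COLT}, 2022. arXiv:2111.05818.

\bibitem{mht}
K.~Moridomi, K.~Hatano, and E.~Takimoto.
Online linear optimization with the log-determinant regularizer.
arXiv:1710.10002, 2017.

\end{thebibliography}

\section{Appendix}

\paragraph{Bit complexity.}
To run the strategy in exact rational arithmetic, we round two quantities. First, truncate the values of $c_t$ to $t$ binary places. This changes the total regret by at most $\sum_t 2^{-t} \leq 1$. Second, in the definition of $G$, divide by $m'$ instead of $m$, where $m'$ is $m$ rounded up to a multiple of $\eta$. This multiplies $G$ by some $\theta \in [1-\eta, 1]$. Lemma~\ref{second} still holds, and Lemma~\ref{first} becomes $\ip{G}{A-B} \geq \theta r_t \geq r_t - \eta$, because $r_t \leq 1$. So Lemma~\ref{step} and \eqref{regret} hold with $17$ in place of $16$.

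Since $M' \succeq M/2$, in round $t$ we have $0 \prec X \preceq 2^t I/k$. The entries of $B$ are then at most $2^t/k$ in absolute value, so $m \leq k2^t$. Also $1/\eta = O(\sqrt{t})$. The update $\eta G$ is therefore $C - D$ divided by an integer $m'/\eta$ of $O(t + \log k)$ bits. Each entry of $M$ is thus a sum of at most $t$ rationals of $O(t + \log k)$ bits each. Gaussian elimination inverts a rational matrix in time polynomial in its bit length \cite{edmonds}, so round $t$ takes $\mathrm{poly}(t,n,k)$ bit operations.

\paragraph{Updating the inverse.}
The matrix $G$ involves at most four items, so $G = E G_0 E^\top$, where $E$ consists of at most $4k$ columns of the identity. The Woodbury identity
\[ (M - \eta G)^{-1} = X + \eta\, X E G_0 \big(I - \eta\, E^\top X E G_0\big)^{-1} E^\top X \]
then updates $X$ in $O(n^2k^3)$ arithmetic operations. This is $O(n^2)$ for online max-cut.

\end{document}
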